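# The Aliasing Floor of Undersampled Convnets: A Potential-Theoretic Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional layer with at least as many channels as its stride can cancel aliasing exactly. With fewer channels and finite kernels it can only attenuate aliasing, and we ask by how much. For a 1D layer with $M$ kernels of size $L_K$ and stride $d>M$, we prove that the ratio of the aliasing terms to the peak response is at least $\exp(-\kappa M(L_K-1)/d)$, where $\kappa=2.3324\ldots$ is $8/\pi$ times Catalan's constant. Thus each multiplication per input sample buys at most $10.13$ dB of suppression. The exponent is optimal if and only if $d-M$ divides $d$. In that case we attain the bound up to a factor independent of $L_K$, using filters obtained from a system of Bethe equations. For all other $M<d$, we attain more than three quarters of the exponent. The case $M=1$, $d=2$ corresponds to a sharp inequality of Boyd on factors of polynomials.

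## 1. Introduction

Multi-rate signal processing has two remedies for aliasing. A filterbank with enough channels can *cancel* it, by making the alias components of different channels add up to zero. A decimator with a single channel can *attenuate* it, by applying a low-pass filter first [13]. Both remedies appear in neural networks, the first in orthogonal convolutions and the second in blurred pooling [15].

Haider, Lostanlen, Ehler, Holighaus, and Balazs [8] describe the aliasing of a strided convolutional layer through the Walnut representation of its frame operator. This representation consists of a response $\mathcal G_0$ and aliasing terms $\mathcal G_1,\dots,\mathcal G_{d-1}$, where $d$ is the stride. They propose objectives that drive the aliasing terms to zero, and they obtain alias-free, or *painless*, layers by inserting ideal band-pass filters. They also consider layers with too few output channels to form a frame. For these layers exact cancellation is unavailable, and ideal band-pass filters do not have short kernels. This leads to the question of this article: *how close to painless can a layer with $M<d$ kernels of size $L_K$ be?*

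Operator-theoretic measures of the aliasing of a given system were studied by Chen and Qiu [4]. The attenuation of optimal low-pass filters with prescribed bands is also well understood [11]. Neither answers our question, since the bands are free and the $M$ channels may combine attenuation with partial cancellation. The closest result that we know is Boyd's asymptotically sharp inequality [3],
$$
\|f\|_\infty\|g\|_\infty\le (1.7916\ldots)^{\deg fg}\,\|fg\|_\infty ,
$$
for polynomials on the unit circle. See [10] for related inequalities. Taking $g(z)=f(-z)$ gives the best exponent for one channel and stride two. For larger strides this bound does not improve with $d$. For several channels it does not apply, because the aliasing terms are then sums of products.

We prove that for all $M<d$ and all kernels,
$$
\max\sum_{n=1}^{d-1}|\mathcal G_n|\ \ge\ e^{-\kappa\frac Md(L_K-1)}\max\mathcal G_0,
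\qquad
\kappa=\frac8\pi\sum_{j=0}^\infty\frac{(-1)^j}{(2j+1)^2}=2.3324\ldots
\tag{1}
$$
Boyd's constant is $e^{\kappa/4}$. The quantity $ML_K/d$ is the number of multiplications per input sample in a direct evaluation of the layer, so (1) puts a computational price on aliasing suppression. We also show that the exponent is attained exactly at the redundancies
$$
M/d=\tfrac12,\ \tfrac23,\ \tfrac34,\ \tfrac45,\ \dots
$$

The proof moves the diagonal dominance argument behind the frame bound estimates of [2, 8] to complex frequencies. The $d\times d$ matrix of aliasing terms has rank at most $M$ on the whole complex plane. Hence, on every circle around the origin, the response can dominate the aliasing on at most a fraction $M/d$ of the points. Baernstein's symmetrization [1] turns this into (1), and its equality case leads to the divisibility condition.

Section 2 sets up the problem. Section 3 states and proves the main theorem. Section 4 treats shift variance, multi-channel layers, and encoder–decoder pairs, and Section 5 lists what remains open.

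## 2. Filterbanks and Their Aliasing Ratio

### 2.1. Basics and notation

Let $\mathbb T$ be the unit circle, $\mathbb D$ the open unit disc, and $\omega=e^{2\pi i/d}$. A filterbank $\{(w_j)_{j=1}^M,\downarrow_d\}$ acts on $\ell^2(\mathbb Z)$ by $\Theta x=((x*w_j)\!\downarrow_d)_{j=1}^M$. It has kernel size $L_K$ if the complex filters $w_j$ are supported in $\{0,\dots,L_K-1\}$. We identify $w_j$ with the polynomial $W_j(z)=\sum_\ell w_j[\ell]z^\ell$, and likewise a signal $x$ with $X$.

In this notation, the Walnut representation [2, 8] says that the frame operator $\mathcal S=\Theta^*\Theta$ acts by
$$
X(z)\mapsto\sum_{n=0}^{d-1}\overline{\mathcal G_n(z)}\,X(\omega^nz),
\qquad
\mathcal G_n(z)=\frac1d\sum_{j=1}^MW_j(z)\overline{W_j(\omega^nz)},\quad z\in\mathbb T .
\tag{2}
$$
The index $n$ is taken in $\mathbb Z_d$.

### 2.2. Undersampled layers

We compare the off-diagonal part of (2) with its diagonal.

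**Definition 2.1.** The *aliasing ratio* of a non-zero filterbank is
$$
\mathfrak a=\frac{\max_{\mathbb T}\sum_{n=1}^{d-1}|\mathcal G_n|}{\max_{\mathbb T}\mathcal G_0}.
$$
The *aliasing floor* $a_{M,d}(L_K)$ is the minimum of $\mathfrak a$ over all non-zero filterbanks with $M$ filters, stride $d$, and kernel size $L_K$.

The floor is non-increasing in $L_K$. It vanishes if $M\ge d$ and $L_K\ge d$, as the filters $1,z,\dots,z^{d-1}$ show. From now on we assume $1\le M<d$. The following standard observation lets us cancel common factors of $M$ and $d$ in constructions.

**Lemma 2.2.** *For every $k\ge1$ we have $a_{kM,kd}(L_K+(k-1)d)\le a_{M,d}(L_K)$.*

*Proof.* Use the filters $z^{sd}W_j(z)$, $0\le s<k$, with stride $kd$. Summing over $s$ in (2) shows that their $n$-th aliasing term is $\mathcal G_{n/k}$ if $k$ divides $n$, and zero otherwise. ∎

### 2.3. Extension to complex frequencies

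Let $N=L_K-1\ge1$ and $V_j(z)=\sum_\ell\overline{w_j[\ell]}z^{N-\ell}$. The polynomials
$$
p_n(z)=\sum_{j=1}^MW_j(z)V_j(\omega^nz)
\tag{3}
$$
have degree at most $2N$ and satisfy $|p_n|=d\,|\mathcal G_n|$ on $\mathbb T$. The matrix
$$
\Gamma(z)=\big(p_{l-k}(\omega^kz)\big)_{k,l\in\mathbb Z_d}
=\Big(\sum_{j=1}^MW_j(\omega^kz)V_j(\omega^lz)\Big)_{k,l\in\mathbb Z_d}
$$
has rank at most $M$ for every $z\in\mathbb C$. We write $z=e^{i\theta-y}$, so that $(\theta,y)$ ranges over the cylinder $\mathcal C=(\mathbb R/2\pi\mathbb Z)\times\mathbb R$.

**Lemma 2.3.** *Assume that $\sum_{n\ne0}|p_n|\le1$ on $\mathbb T$, and let*
$$
v(\theta,y)=\max\Big(|y|,\ y+\tfrac1N\log|p_0(e^{i\theta-y})|\Big).
\tag{4}
$$
*Then $v$ is subharmonic on $\mathcal C$, and $0\le v-|y|\le\frac1N\log^+\max_{\mathbb T}|p_0|$. Moreover, $v>|y|$ holds at no more than $M$ of any $d$ points $(\theta+2\pi k/d,y)$, $k\in\mathbb Z_d$.*

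*Proof.* The function $v$ is a maximum of subharmonic functions. The maximum principle, applied inside and outside $\mathbb T$, gives
$$
|p_0(z)|\le\max(1,|z|^{2N})\max_{\mathbb T}|p_0|,
\qquad
\sum_{n\ne0}|p_n(z)|\le\max(1,|z|^{2N}).
$$
The first inequality is the upper bound on $v$. Next, $v>|y|$ means that $|p_0(z)|>\max(1,|z|^{2N})$. If this held at $M+1$ of the points $\omega^kz$, the corresponding principal submatrix of $\Gamma(z)$ would be strictly diagonally dominant by the second inequality. It would then be invertible, contradicting the rank bound. ∎

## 3. The Aliasing Floor

Our main result bounds the floor from both sides and decides when (1) has the right exponent.

**Theorem 3.1.** *Let $1\le M<d$. There are constants $c_1,c_2>0$, depending only on $M$ and $d$, with the following properties.*

*(i) For every $L_K\ge1$,*
$$a_{M,d}(L_K)\ge e^{-\kappa\frac Md(L_K-1)}.$$

*(ii) If $d-M$ divides $d$, then for every $L_K\geq 1$,*
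$$a_{M,d}(L_K)\le c_1\,e^{-\kappa\frac MdL_K}.$$

*(iii) If $d-M$ does not divide $d$, then for all sufficiently large $L_K$,*
$$a_{M,d}(L_K)\ge e^{-(\kappa-c_2)\frac MdL_K}.$$

*(iv) In all cases, for every $L_K\geq 1$,*
$$a_{M,d}(L_K)\le c_1\,e^{-\frac{\pi}{\sqrt3}\frac MdL_K}.$$

Since $\mathfrak a$ is a ratio of energies, $\kappa$ corresponds to about $10.13$ dB and $\pi/\sqrt3$ to about $7.88$ dB. The exponent in (i) stays bounded as $M/d\to1$, although the floor drops to zero at $M=d$. The four parts are proved in the next four subsections.

### 3.1. A star is born

Lemma 2.3 leads to an extremal problem for subharmonic functions. We first describe its solution. Let $0<\alpha<\pi$ and $\lambda=\pi/(2\alpha)$. Define
$$
u_\alpha(\theta,y)=\frac{8\alpha}{\pi^2}\sum_{j=0}^\infty\frac{(-1)^j}{(2j+1)^2}\,e^{-(2j+1)\lambda|y|}\cos\big((2j+1)\lambda\theta\big)
\tag{5}
$$
for $|\theta|\le\alpha$, and $u_\alpha=0$ for $\alpha\le|\theta|\le\pi$. This function is continuous on $\mathcal C$ and even in both variables. With $\tau=e^{\lambda(i\theta-y)}$, we have for $y>0$ and $|\theta|<\alpha$ that
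$$
\partial_yu_\alpha=-\tfrac4\pi\operatorname{Re}\arctan\tau,
\qquad
\partial_\theta u_\alpha=-\tfrac4\pi\operatorname{Im}\arctan\tau .
$$
The first derivative tends to $-1$ as $y\downarrow0$, so $v_\alpha=u_\alpha+|y|$ is harmonic in the strip $|\theta|<\alpha$. The second shows that $u_\alpha(\cdot,y)$ is strictly decreasing on $[0,\alpha]$ for each $y$. The maximum of $u_\alpha$ is $\kappa\alpha/\pi$, attained only at the origin.

We use Baernstein's star function
$$
v^\star(\theta,y)=\sup_{|E|=2\theta}\int_Ev(t,y)\,dt,\qquad0\le\theta\le\pi .
$$
It is concave in $\theta$, and $\frac12\partial_\theta v^\star$ is the symmetric decreasing rearrangement of $v(\cdot,y)$.

**Lemma 3.2** (Baernstein [1]). *If $v\not\equiv-\infty$ is subharmonic on $\mathcal C$, then $v^\star$ is continuous on $[0,\pi]\times\mathbb R$ and subharmonic in the interior.*

We need the resulting comparison together with its equality case. Uniqueness questions of this kind were studied by Essén and Shea [7]. We give a direct argument, which tracks equality through Baernstein's proof.

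**Proposition 3.3.** *Let $v$ be subharmonic on $\mathcal C$, and let $u=v-|y|$ be non-negative and bounded. Assume that $\{\theta:u(\theta,y)>0\}$ has measure at most $2\alpha$ for almost every $y$. Then $v(0,0)\le\kappa\alpha/\pi$, with equality only if $v=v_\alpha$.*

*Proof.* The function $v_\alpha^\star(\theta,y)=\int_{-\theta}^\theta v_\alpha(t,y)\,dt$ is harmonic for $0<\theta<\alpha$. Hence
$$
F=v^\star-v_\alpha^\star=u^\star-u_\alpha^\star
$$
is bounded and continuous, is subharmonic for $0<\theta<\alpha$, and vanishes at $\theta=0$. Both $u^\star$ and $u_\alpha^\star$ are constant in $\theta$ on $[\alpha,\pi]$.

We first show that $F\le0$. Let a subscript $\varepsilon$ denote convolution in $y$ with a smooth, non-negative, compactly supported approximate identity. Subharmonicity and concavity give
$$
-\partial_y^2v^\star_\varepsilon\le\partial_\theta^2v^\star_\varepsilon\le0
$$
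as distributions on $(0,\pi)\times\mathbb R$, and the left side is continuous. Thus $v_\varepsilon^\star$ and $u_\varepsilon^\star$ are $C^1$ in $\theta$, and therefore $\partial_\theta u_\varepsilon^\star(\alpha,y)=0$. Since $u_\alpha(\alpha,y)=0$, we get $\partial_\theta F_\varepsilon(\alpha,y)=0$.

For $\eta>0$, consider $F_\varepsilon-\eta\sin\frac{\theta+1}4\cosh\frac y4$ on $[0,\alpha]\times\mathbb R$. It is subharmonic and tends to $-\infty$ as $|y|\to\infty$, so it attains its maximum on the boundary. Its $\theta$-derivative is negative at $\theta=\alpha$. The maximum therefore lies on $\theta=0$, where the function is negative. Letting $\eta,\varepsilon\to0$ gives $F\le0$.

Suppose that $F\not\equiv0$. Then $F<0$ for $0<\theta<\alpha$. The maximum principle on $[0,\frac\alpha2]\times[-\frac\pi2,\frac\pi2]$ gives $F\le-c\sinh\theta\cos y$ there, for some $c>0$. Dividing by $2\theta$ and letting $\theta\to0$, we obtain
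$$
\operatorname*{ess\,sup}_\theta u(\theta,y)\le\frac{\kappa\alpha}\pi-\frac c2\cos y,\qquad |y|\le \frac\pi2 .
$$
The sub-mean inequality on small discs now yields $v(0,0)<\kappa\alpha/\pi$.

Suppose instead that $F\equiv0$. Then $v(\cdot,y)$ and $v_\alpha(\cdot,y)$ are equimeasurable. For $0<\theta<\alpha$, the function $v^\star$ is harmonic and strictly concave in $\theta$. Up to null sets, the supremum defining it is attained only by
$$
E=E(\theta,y)=\{t:v(t,y)>v_\alpha(\theta,y)\}.
$$
Fix such a point $(\theta,y)$. For small $r>0$ and $0<\psi<\pi$, put $s=r\sin\psi$ and $y_\psi=y+r\cos\psi$. Let $E^+$ and $E^-$ be the union and the intersection of $E+s$ and $E-s$. Their measures are $2(\theta\pm s')$, where $4s'=|(E+s)\triangle(E-s)|$. Integrating the sub-mean inequality over $E$ gives
$$
\begin{aligned}
v^\star(\theta,y)&\le\frac1{2\pi}\int_0^\pi\Big(\int_{E^+}v(t,y_\psi)\,dt+\int_{E^-}v(t,y_\psi)\,dt\Big)d\psi\\
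&\le\frac1{2\pi}\int_0^\pi\big(v^\star(\theta+s',y_\psi)+v^\star(\theta-s',y_\psi)\big)\,d\psi .
\end{aligned}
\tag{6}
$$
With $s$ in place of $s'$, the last expression equals $v^\star(\theta,y)$ by harmonicity.

If $E$ is not an arc up to a null set, its indicator function has total variation at least $4$. Then $\liminf_{s\to0}s'/s\ge2$, while $s'\to0$. For small $r$, strict concavity makes the last expression in (6) smaller than $v^\star(\theta,y)$, which is impossible.

So $E$ is an arc, $s'=s$, and equality holds in (6). For every small $r$ and almost every $\psi$, the arcs $E^\pm$ are therefore the extremal sets at $(\theta\pm s,y_\psi)$. They have the same midpoint as $E$. Thus the midpoint at any point agrees with the midpoint at almost all nearby points, and it must be a constant $\theta_0$.

It follows that $v(\theta,y)=v_\alpha(\theta-\theta_0,y)$ almost everywhere. This identity holds everywhere, since $v$ is the limit of its disc averages. Hence $v(0,0)\le\kappa\alpha/\pi$, with equality only for $\theta_0=0$. ∎

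*Proof of Theorem 3.1(i).* For $L_K=1$ we have $\mathfrak a=d-1\ge1$. Otherwise, modulate the filters so that $\max_{\mathbb T}|p_0|=|p_0(1)|$. For any scaling with $\sum_{n\ne0}|p_n|\le1$ on $\mathbb T$, Lemma 2.3 shows that (4) satisfies the assumptions of Proposition 3.3 with $\alpha=\pi M/d$. Hence $|p_0(1)|\le e^{\kappa MN/d}$. This excludes $\mathfrak a=0$, for which every scaling would be admissible. Choosing the scaling with $\max_{\mathbb T}\sum_{n\ne0}|p_n|=1$ gives the claim. ∎

### 3.2. Reaching the floor

By Lemma 2.2, it suffices to prove (ii) for $M=d-1$. We construct a painless filterbank with $d$ channels in which one channel is exponentially weak, and delete that channel. In this subsection,
$$
\beta=\pi/d,\qquad\alpha=\pi-\beta,\qquad q=e^{i\beta}.
$$
The main ingredient is a non-negative rational Nyquist filter whose zeros are all prescribed.

**Proposition 3.4.** *Let $m\ge2$ be even, and let $\{\theta_1,\dots,\theta_m\}\subset(-\alpha,\alpha)$ be a set of $m$ points symmetric about $0$. Put*
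$$
P(z)=\prod_{l=1}^m\big(2-ze^{-i\theta_l}-z^{-1}e^{i\theta_l}\big).
$$
*There are $t_j,\mu_j>0$, $j=1,\dots,m$, such that, with $D_j(z)=z/t_j+t_j/z+2\cos\beta$, the product $D=\prod_jD_j$ is positive on $\mathbb T$ and*
$$
\phi:=\frac PD=1-\sum_{j=1}^m\frac{\mu_j}{D_j},
\qquad
\sum_{k=0}^{d-1}\phi(\omega^kz)=d .
\tag{7}
$$

The conditions on the $t_j$ have the form of the Bethe equations of an inhomogeneous XXZ spin chain. We solve them by minimizing an action, a device due to Yang and Yang [14].

*Proof.* For $|\sigma|<\pi$ let
$$
f_\sigma(y)=\arg\cosh\tfrac{y+i\sigma}2=\arctan\big(\tanh\tfrac y2\,\tan\tfrac\sigma2\big).
$$
Its primitive $F_\sigma(y)=\int_0^yf_\sigma$ is even and equals $\frac\sigma2|y|+O(1)$. Put $\nu_j=j-\frac{m+1}2$ and
$$
Y(y_1,\dots,y_m)=2\sum_{j,l}F_{\beta-\theta_l}(y_j)+\sum_{j<k}F_{\pi-2\beta}(y_j-y_k)-\pi\sum_j\nu_jy_j .
$$
We have $\sum_l\theta_l=0$, $\pi-2\beta\ge0$, and $\sum_{j<k}|y_j-y_k|\ge2\sum_j\nu_jy_j$. Since $2|\nu_j|\le m-1$, it follows that
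$$
Y\ge m\beta\sum_j|y_j|-2\beta\sum_j\nu_jy_j-O(1)\ge\beta\sum_j|y_j|-O(1).
$$
So $Y$ attains a minimum on the subspace $y_{m+1-j}=-y_j$. This subspace is the fixed space of an orthogonal symmetry of $Y$, so the minimizer is a critical point in $\mathbb R^m$:
$$
2\sum_lf_{\beta-\theta_l}(y_j)+\sum_kf_{\pi-2\beta}(y_j-y_k)=\pi\nu_j,\qquad j=1,\dots,m .
\tag{8}
$$
Sorting the coordinates preserves the subspace and decreases $Y$, unless they are already sorted. By (8) they are also distinct. Thus $y_1<\dots<y_m$, and none is zero because $m$ is even.

Set $t_j=e^{y_j}$. The zeros of $D_j$ are $z_j=-qt_j$ and $\overline{z_j}$. These $2m$ points are distinct and lie off $\mathbb T$. On $\mathbb T$ we have $D_{m+1-j}=\overline{D_j}$, so $D>0$ there.

Define $\mu_j=-P(z_j)/\prod_{k\ne j}D_k(z_j)$. Direct substitution gives
$$
P(z_j)=\prod_l4\cosh^2\tfrac{y_j+i(\beta-\theta_l)}2,
\qquad
D_k(z_j)=-4i\sinh\tfrac{y_j-y_k}2\,\cosh\tfrac{y_j-y_k-i(\pi-2\beta)}2 .
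$$
Using (8) and $\sum_{k\ne j}\operatorname{sgn}(y_j-y_k)=2\nu_j$, we find
$$
\arg\mu_j\equiv\pi+\pi\nu_j+\pi\nu_j=\pi(2j-m)\equiv0\pmod{2\pi}.
$$
Hence $\mu_j>0$.

The rational function $\phi+\sum_j\mu_j/D_j$ has no pole at any $z_j$. Its coefficients are real, so it has no pole at any $\overline{z_j}$ either. It equals $1$ at $0$ and at $\infty$, and is therefore constant. This is the first identity in (7). The second follows from
$$
\frac1{D_j(z)}=\frac1{q-\bar q}\Big(\frac{t_j}{t_j+\bar qz}-\frac{t_j}{t_j+qz}\Big),
\tag{9}
$$
whose sum over the points $\omega^kz$ telescopes to zero because $\omega=q^2$. ∎

The positivity of the $\mu_j$ lets us estimate $\phi(1)$ without locating the poles.

**Lemma 3.5.** *Let $N\ge3$, and let the $\theta_l$ be the odd multiples of $\pi/N$ in $(-\alpha,\alpha)$. Then $0<\phi(1)\le c\,e^{-\kappa N\alpha/\pi}$, where $c$ depends only on $d$.*

*Proof.* Clearly $\phi(1)>0$. Consider
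$$
s(\zeta)=\sum_j\frac{\mu_jt_j}{(1+t_j)(t_j+\zeta)},
$$
which maps $\mathbb C\setminus(-\infty,0]$ into itself. Since $D_j(1)\le(1+t_j)^2/t_j$, identity (7) gives $s(1)\le1-\phi(1)\le1$. Since $|t+q|\ge(1+t)/\sqrt2$ for $t>0$, we get $|s(q)|=|s(\bar q)|\le\sqrt2$. By (7) and (9),
$$
\phi(z)=1-\frac{(1-\bar qz)s(\bar qz)-(1-qz)s(qz)}{q-\bar q}.
$$
As $|q-\bar q|\ge4/d$, this implies
$$
|\phi(z)|\le d\,(1+|z|)(1+|s(qz)|)(1+|s(\bar qz)|).
$$

For $\zeta\notin(-\infty,0]$ we have $\log(1+|\zeta|)\le4|\zeta|^{1/4}\le6\operatorname{Re}\zeta^{1/4}$. If $z$ lies in the sector $\Omega=\{|\arg z|<\alpha\}$, then $z$, $qz$, and $\bar qz$ avoid the cut. Therefore
$$
\Lambda(z)=\log d+6\big(z^{1/4}+s(qz)^{1/4}+s(\bar qz)^{1/4}\big)
$$
is holomorphic on $\Omega$, with $|\phi e^{-\Lambda}|\le1$ there and $\operatorname{Re}\Lambda(1)\le\log d+20$.

The map $z\mapsto z^\lambda$ takes $\Omega$ onto the right half-plane, and $\phi$ has a double zero at each $e^{i\theta_l}$. Schwarz's lemma gives
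$$
\log\phi(1)\le\log d+20-4\sum_{\theta_l>0}g(\theta_l),
\qquad g(\theta)=\log\cot\tfrac{\lambda\theta}2 .
$$
The positive $\theta_l$ are midpoints of consecutive intervals of length $2\pi/N$. The function $g$ is the sum of $\log(\alpha/\theta)$ and a function of bounded variation on $[0,\alpha]$. Stirling's formula for the first part and the Riemann sum estimate for the second yield
$$
\sum_{\theta_l>0}g(\theta_l)=\frac N{2\pi}\int_0^\alpha g(\theta)\,d\theta+O(1)=\frac{\kappa N\alpha}{4\pi}+O(1).
$$
Here we used that $\int_0^{\pi/4}\log\cot t\,dt$ is Catalan's constant $\pi\kappa/8$. ∎

To pass from $\phi$ to filters, we follow the completion argument of Ephremidze and Lagvilava, which rests on the rank-deficient Fejér–Riesz theorem.

**Lemma 3.6** ([6], Thm. 1). *A $d\times d$ trigonometric polynomial matrix of degree at most $n$ that is positive semidefinite of rank $k$ almost everywhere on $\mathbb T$ equals $ZZ^*$ for a $d\times k$ polynomial matrix $Z$ of degree at most $n$.*

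*Proof of Theorem 3.1(ii).* Let $M=d-1$. Let $N\ge3$ be a multiple of $d$, large enough that $\phi(1)\le1$ in Lemma 3.5. Put $b(z)=1+z^N$. The points $e^{i\theta_l}$ are zeros of $b$, so
$$
R=|b|^2/\phi=|b|^2D/P
$$
is a non-negative trigonometric polynomial of degree at most $N$. Define a matrix function on $\mathbb T$ by
$$
\Phi_{kl}(z)=R(\omega^kz)\,\delta_{kl}-\tfrac1d\,b(\omega^kz)\overline{b(\omega^lz)} .
$$
For almost every $z$, a diagonal congruence turns $\Phi(z)$ into $I_d-xx^*$, where $\|x\|^2=\frac1d\sum_k\phi(\omega^kz)=1$ by (7). So $\Phi$ is positive semidefinite of rank $d-1$ almost everywhere.

Let $U(z)=((\omega^kz)^r)_{k,r=0}^{d-1}$, so that $U/\sqrt d$ is unitary. The matrix $U^*\Phi U/d$ is invariant under $z\mapsto\omega z$ and has degree less than $N+d$. It is therefore a trigonometric polynomial in $z^d$ of degree at most $N/d$. Write it as $Z(z^d)Z(z^d)^*$ by Lemma 3.6, and set
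$$
W_j(z)=\sum_{r=0}^{d-1}z^rZ_{rj}(z^d),\qquad j=1,\dots,d-1 .
$$
These filters have kernel size $N+d$, and $\Phi_{kl}(z)=\frac1d\sum_jW_j(\omega^kz)\overline{W_j(\omega^lz)}$. Thus $\mathcal G_n=\Phi_{0n}$, which gives
$$
\sum_{n\ne0}|\mathcal G_n|\le\frac{4(d-1)}d,
\qquad
\mathcal G_0(1)=\frac4{\phi(1)}-\frac4d .
$$
Consequently $\mathfrak a\le\phi(1)\le c\,e^{-\kappa NM/d}$.

For large $L_K$, take $N$ with $L_K-2d<N\le L_K-d$. The remaining kernel sizes are absorbed into the constant. Finally, if $k=d-M$ divides $d$, then $(M,d)=(k(d'-1),kd')$ for some $d'\ge2$, and Lemma 2.2 applies. ∎

### 3.3. Missing the floor

We now show that a sequence of filterbanks with the optimal exponent must asymptotically split $\Gamma$ into $d-M$ blocks of equal size. We use the standard compactness theorem for subharmonic functions.

**Lemma 3.7** ([9], Thm. 4.1.9). *Let $(v_N)$ be subharmonic on a connected open set and locally uniformly bounded above. Either $v_N\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\mathrm{loc}}$ and almost everywhere to a subharmonic function $v$. Along that subsequence, $\limsup_N\sup_Kv_N\le\sup_Kv$ for every compact set $K$.*

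*Proof of Theorem 3.1(iii).* By (i), it suffices to assume that there are filterbanks with $N=L_K-1\to\infty$ and $\frac1N\log(1/\mathfrak a)\to\kappa M/d$, and to deduce that $d-M$ divides $d$. Normalize them so that
$$
\max_{\mathbb T}\sum_{n\ne0}|p_n|=1,\qquad\max_{\mathbb T}|p_0|=|p_0(1)|=1/\mathfrak a .
$$
We suppress the index $N$ and pass to subsequences freely. Let $\alpha=\pi M/d$.

*The diagonal.* By Lemmas 2.3 and 3.7, the functions (4) converge to a subharmonic $v$ with $0\le v-|y|\le\kappa M/d$ and $v(0,0)\ge\kappa M/d$. The last assertion of Lemma 2.3 passes to the limit almost everywhere. Proposition 3.3 therefore gives $v=v_\alpha$. Writing $u(e^{i\theta-y})=u_\alpha(\theta,y)$, we obtain
$$
\tfrac1N\log^+|p_0(z)|\to u(z)\qquad\text{for almost every }z\in\mathbb D .
\tag{10}
$$

*The off-diagonal part.* Let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero. Its absolute row sums are at most $1$ on $\mathbb D$, so each of its minors $f$ satisfies $|f|\le1$ there. Apply Lemma 3.7 to $\frac1N\log|f|$. A non-positive subharmonic limit is either identically zero or negative everywhere. We may thus assume that, for one $c>0$, each of the finitely many minors is either

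- *negligible*: $|f|\le e^{-cN}$ on $|z|\le\frac12$ for all large $N$, or
- *substantial*: $\frac1N\log|f|\to0$ almost everywhere on $\mathbb D$.

Let $\Sigma$ be the set of $n\ne0$ for which $p_n$ is substantial. An off-diagonal entry $\Gamma_{kl}$ is substantial exactly when $l-k\in\Sigma$. Let $H\subset\mathbb Z_d$ be the subgroup generated by $\Sigma$. We will show that $H$ has exactly $d-M$ cosets, which proves the divisibility.

Set $\delta=c/(8d^2)$. Since $u(z)\to0$ as $z\to0$, Lemma 3.7 and the maximum principle give an $r\in(0,\frac12)$ such that, for large $N$,
$$
|p_0(z)|\le e^{\delta N}\qquad\text{for }|z|\le r .
\tag{11}
$$

*Generic points.* Let $I(z)=\{k\in\mathbb Z_d:u(\omega^kz)>0\}$. Call $z$ *generic* if $0<|z|<r$ and

1. all of the almost everywhere limits above hold at every $\omega^kz$;
2. $I(z)$ has exactly $M$ elements;
3. the sums $\sum_{k\in J}u(\omega^kz)$ are distinct for distinct subsets $J\subset I(z)$.

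Almost every $z$ with $|z|<r$ is generic. Only the third condition needs proof. A difference of two of these sums has the form
$$
\sum_{k=0}^{M-1}\epsilon_k\,u_\alpha(\theta+2\pi k/d,y),\qquad-\alpha<\theta<-\alpha+2\pi/d,\quad y>0,
$$
where the $\epsilon_k\in\{0,\pm1\}$ are not all zero. It is real analytic. If it vanished identically, then (5) with $\lambda=d/(2M)$ would give $\sum_k\epsilon_ke^{i\pi(2j+1)k/M}=0$ for all $j\ge0$. A non-zero polynomial of degree less than $M$ would then vanish at all $M$ roots of $x^M=-1$, which is impossible. So the difference is non-zero almost everywhere.

*There are at least $d-M$ cosets.* Fix a generic $z$ and write $I=I(z)$. We claim that
$$
\text{distinct elements of }\mathbb Z_d\setminus I\text{ lie in distinct cosets of }H.
\tag{12}
$$
Otherwise, since $H$ is finite, there is a sequence $k_0,\dots,k_s$ with increments in $\Sigma$ whose endpoints are distinct and lie outside $I$. Choose a shortest such sequence. Its elements are distinct, $k_1,\dots,k_{s-1}$ lie in $I$, and $k_b-k_a\notin\Sigma$ for $b\ge a+2$.

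The submatrix of $\Gamma^\circ$ with rows $k_0,\dots,k_{s-1}$ and columns $k_1,\dots,k_s$ thus has substantial entries on its diagonal and negligible entries above it. Its determinant is substantial.

Now expand the minor of $\Gamma(z)$ with rows $I\cup\{k_0\}$ and columns $I\cup\{k_s\}$ in the diagonal entries of $\Gamma$. It has order $M+1$, so
$$
0=\sum_{J\subset I}\pm f_J(z)\prod_{k\in J}p_0(\omega^kz),
\tag{13}
$$
where $f_J$ is the minor of $\Gamma^\circ$ with rows $(I\setminus J)\cup\{k_0\}$ and columns $(I\setminus J)\cup\{k_s\}$. By (11), a term with negligible $f_J$ has modulus at most $e^{(d\delta-c)N}$. By (10), a term with substantial $f_J$ has modulus
$$
\exp\Big(N\sum_{k\in J}u(\omega^kz)+o(N)\Big).
$$
There is at least one term of the second kind, namely $J=I\setminus\{k_1,\dots,k_{s-1}\}$. The growth rates of these terms are non-negative and distinct. One of them therefore dominates the sum, contradicting (13). This proves (12).

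*There are at most $d-M$ cosets.* Let $\Delta(z)$ be the principal minor of $\Gamma(z)$ on $H$. The principal minor on $k+H$ is $\Delta(\omega^kz)$. At a generic $z$, every principal minor on a non-empty subset of $I(z)$ tends to infinity in modulus, because its diagonal entries do and its other entries are bounded.

Suppose that there are more than $d-M$ cosets. Then one of them lies inside $I(z)$. Taking $|z|<r/4$, we find a point $z_0$ with
$$
|z_0|<r/4,\qquad|\Delta(z_0)|\to\infty .
\tag{14}
$$

Next let $z$ be generic with $0\notin I=I(z)$. By (12) we have $H\subset I\cup\{0\}$. The principal minor on $I\cup\{0\}$ vanishes, and the entries linking $H$ to its complement are negligible. Hence $\Delta(z)$ times the principal minor on $I\setminus H$ is $O(e^{(d\delta-c)N})$. The latter minor eventually has modulus at least $1$, where an empty minor equals $1$. Therefore
$$
\limsup_N\tfrac1N\log|\Delta(z)|\le d\delta-c .
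\tag{15}
$$

The disc of radius $r/2$ around $z_0$ contains $\{|z|<r/4\}$, so (15) holds on at least a fraction $1/(4d)$ of its area. On the whole disc, (11) gives $|\Delta|\le d!\,e^{d\delta N}$. The sub-mean inequality and Fatou's lemma yield
$$
\limsup_N\tfrac1N\log|\Delta(z_0)|\le d\delta-\frac c{4d}<0,
$$
which contradicts (14). So $H$ has exactly $d-M$ cosets. ∎

### 3.4. A construction for every redundancy

For the general upper bound we use a Dolph–Chebyshev window [5] as the prototype of a rational resampler, as in [13].

*Proof of Theorem 3.1(iv).* By Lemma 2.2 we may assume that $M$ and $d$ are coprime. We may also assume $L_K>d$. Let $m=M(L_K-d)$ and $\chi=\pi/(\sqrt3\,d)$. With the Chebyshev polynomial $T_m$, define a polynomial $Q$ of degree $m$ by
$$
Q(e^{i\theta})=e^{im\theta/2}\,T_m\big(\cosh\chi\,\cos\tfrac\theta2\big).
$$
Let $\eta(\theta)=\operatorname{arcosh}(\cosh\chi\cos\frac\theta2)$ on the subinterval of $[-\pi,\pi]$ where the argument is at least $1$. Then $|Q|\le e^{m\eta}$ on this interval and $|Q|\le1$ elsewhere. The function $\eta$ is even, concave, and at most $\chi$. Moreover,
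$$
\log\frac{\cosh\chi}{\cosh(\chi/2)}=\int_{\chi/2}^\chi\tanh t\,dt\le\frac{3\chi^2}8=\frac{\pi^2}{8d^2}\le-\log\cos\frac\pi{2d},
$$
so $\eta(\theta)\le\chi/2$ whenever $|\theta|\ge\pi/d$.

If $\theta,\theta'$ lie in the interval and $|\theta-\theta'|\ge2\pi/d$, then
$$
\eta(\theta)+\eta(\theta')=\eta(\theta)+\eta(-\theta')\le2\eta\big(\tfrac{\theta-\theta'}2\big)\le\chi .
$$
Hence $|Q(x)Q(\omega^nx)|\le e^{m\chi}$ for all $x\in\mathbb T$ and $n\ne0$. Also $Q(1)^2\ge e^{2m\chi}/4$.

Since $M$ and $d$ are coprime, we can write $Q(x)=\sum_{j=0}^{M-1}x^{-jd}W_{j+1}(x^M)$ with polynomials $W_j$ of degree less than $L_K$. Averaging over the $M$-th roots of $z$ removes the cross terms, so the aliasing terms of these filters satisfy
$$
d\,\mathcal G_{nM}(z)=\frac1M\sum_{x^M=z}Q(x)\overline{Q(\omega^nx)} .
$$
Multiplication by $M$ permutes the non-zero residues modulo $d$. Thus $d\,|\mathcal G_n|\le e^{m\chi}$ for $n\ne0$, and $d\,\mathcal G_0(1)\ge e^{2m\chi}/(4M)$. We conclude that $\mathfrak a\le4M(d-1)e^{-m\chi}$. ∎

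## 4. Consequences and Generalizations

The lower bound carries over to several other ways of measuring aliasing and to other layer types.

### 4.1. Finite signals and shift variance

On $\mathbb C^L$, the aliasing terms $G_n$ of [8] are samples of $\mathcal G_n$, up to a common factor. For $L\ge2L_K-1$, their DFT coefficients $\hat G_n$ are proportional to the Fourier coefficients of $\mathcal G_n$. Theorem 3.1(i) therefore gives
$$
\sum_{n=1}^{d-1}\|\hat G_n\|_1\ \ge\ e^{-\kappa\frac Md(L_K-1)}\,\hat G_0[0].
$$
The left side is the off-diagonal part of the objective $\mathcal L^{\hat G}$ in [8]. The floor also shows up in the output energy of the layer.

**Corollary 4.1.** *Let $B=\|\mathcal S\|$, and let $\mathbf T_s$ denote translation by $s$ samples. Then*
$$
\sup_{\|x\|=1}\ \max_{0<s<d}\ \Big|\|\Theta\mathbf T_sx\|^2-\|\Theta x\|^2\Big|\ \ge\ \frac B{2\sqrt{d-1}}\,e^{-\kappa\frac Md(L_K-1)} .
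$$

*Proof.* The average $\mathcal S_0=\frac1d\sum_{s=0}^{d-1}\mathbf T_s^*\mathcal S\mathbf T_s$ is the term $n=0$ of (2). The left side is therefore at least $\|\mathcal S-\mathcal S_0\|$. By (2), this norm is at least
$$
\max_{\mathbb T}\Big(\sum_{n\ne0}|\mathcal G_n|^2\Big)^{1/2}\ge\frac{\mathfrak a\max_{\mathbb T}\mathcal G_0}{\sqrt{d-1}}.
$$
The row sum bound gives $B\le(1+\mathfrak a)\max_{\mathbb T}\mathcal G_0$. Since $\mathfrak a/(1+\mathfrak a)$ is increasing in $\mathfrak a$, Theorem 3.1(i) finishes the proof. ∎

### 4.2. Multi-channel layers

Blurred pooling [15] filters each of $C$ channels separately and then decimates. One may hope to do better by mixing the channels. Such a layer is given by a $C\times C$ polynomial matrix $\mathbf W$ of degree less than $L_K$. Its aliasing terms are $\mathbf G_n(z)=d^{-1}\mathbf W(\omega^nz)^*\mathbf W(z)$.

**Corollary 4.2.** *Let $d\ge2$, and assume that $\mathbf G_0(z_0)\succeq I_C$ at some $z_0\in\mathbb T$. Then*
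$$
\max_{\mathbb T}\sum_{n=1}^{d-1}\|\mathbf G_n\|\ \ge\ e^{-\kappa(L_K-1)/d}.
$$
*For $d=2$, a layer without channel mixing attains this bound up to an absolute factor.*

*Proof.* The single filter $\det\mathbf W$ has degree at most $C(L_K-1)$ and aliasing terms $d^{C-1}\det\mathbf G_n$. We have $\det\mathbf G_0(z_0)\ge1$ and $\sum_{n\ne0}|\det\mathbf G_n|\le(\sum_{n\ne0}\|\mathbf G_n\|)^C$. Apply Theorem 3.1(i) with $M=1$ and take $C$-th roots. For the last claim, use $\mathbf W=W\cdot I_C$ with a suitably scaled filter $W$ from Theorem 3.1(ii). ∎

For comparison, the binomial blur $(1+z)^{L_K-1}$ at stride two has $\mathfrak a=2^{-(L_K-1)}$. This is about $3.01$ dB per tap, whereas the optimum is about $5.06$ dB per tap.

### 4.3. Encoder–decoder pairs

A separately trained linear decoder cannot remove the floor either. Let $V_j$ be analysis filters of kernel size $L_K$, and let $W_j$ be arbitrary synthesis filters of kernel size $L_K'$. The combined system maps $X(z)$ to $\frac1d\sum_np_n(z)X(\omega^nz)$, with $p_n$ as in (3).

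**Corollary 4.3.** *If $M<d$, then*
$$
\max_{\mathbb T}\sum_{n=1}^{d-1}|p_n|\ \ge\ e^{-\kappa\frac M{2d}(L_K+L_K'-2)}\max_{\mathbb T}|p_0| .
$$

*Proof.* Lemma 2.3 and the proof of Theorem 3.1(i) use only the rank of $\Gamma$ and the bound $\deg p_n\le2N$. Both hold here with $2N=L_K+L_K'-2$. ∎

## 5. Discussion and Outlook

For an undersampled layer, the best possible aliasing suppression in decibels grows linearly with the number of multiplications per input sample. The best constant valid for all architectures is $\kappa$, and it is reached exactly at the redundancies $1-1/k$.

At the other redundancies we have not determined the exponent. Theorem 3.1 places it between $\frac{\pi}{\sqrt3}\frac Md$ and a number strictly below $\kappa\frac Md$, and the compactness argument gives no explicit gap. It would be interesting to know whether this gap closes when $d\to\infty$ and $M/d$ tends to an irrational number.

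Our normalization only asks the layer to respond at one frequency. This makes the lower bound apply to every layer, but the constructions do not provide a flat pass-band. Finding the floor under such a constraint would connect the problem to equiripple design [11]. Finally, non-separable 2D kernels will need other methods, since the factorization in Lemma 3.6 fails in two variables [12].
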